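\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\MISE}{\mathop{\rm MISE}}
\def\Re{\mathop{\rm Re}}
\def\Im{\mathop{\rm Im}}
\begin{document}

\begin{center}
{\large\textbf{A short proof of the risk bound for constrained deconvolution}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\begin{center}
{\small Suppose that one observes copies of $Z=\alpha X+\beta Y$, where $X$ and $Y$ are independent and share an unknown density $p$. Belomestny estimated $p$ through a product of empirical characteristic functions and gave a bound for the mean integrated square error. We prove this bound directly from Plancherel's formula and Hoeffding's inequality. The proof replaces the factor $2^N$ in the bound by $\rho^N$ for any $\rho>1$, and gives a faster rate for stable laws.}
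\end{center}

\section{Introduction}

Consider a sample $Z_1,\dots,Z_n$ from the law of
$$
Z=\alpha X+\beta Y,\qquad 0<\alpha<\beta,
$$
with known weights and with independent $X,Y$ of common density $p$. Recovering $p$ from this sample is called {\it constrained deconvolution}. Whether such a sum determines the law of its summands was studied by Prokhorov and Ushakov (2001) and Belomestny (2003b). For estimation with equal weights, see Meister (2007) and Duval and Kappus (2016).

The estimator considered here, its limit law and its risk bound are due to Belomestny (2003a), whose proof is the only earlier one we know. That proof takes logarithms of an infinite product, which requires two lemmas on the modulus and argument of a characteristic function. It then expands a difference of products over all subsets of the factors and applies a uniform deviation inequality. The expansion gives $4^N$ where $2^N$ is stated. Moreover, on an exceptional event the empirical product is treated as bounded, although its denominators may be small.

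We observe that the deterministic product telescopes, so neither of the two lemmas is needed. The error of the empirical product is controlled by a single sum of pointwise errors, and an exponential moment of that sum replaces both the expansion and the exceptional event.

\medskip\noindent
{\bf Example.}
A receiver picks up two independent signals with the same Cauchy law, one at half the amplitude of the other. Belomestny's bound gives the rate $n^{-s}$ for every $s<2/7$. The Corollary below gives it for every $s<2/3$.

\section{Main results}

After dividing the observations by $\beta$ and renaming, we have $Z=X+\gamma Y$ with $\gamma=\alpha/\beta\in(0,1)$. The characteristic functions $f$ of $X$ and $g$ of $Z$ satisfy $g(t)=f(t)f(\gamma t)$. For an integer $N\ge0$ write
$$
m=2N+2,\qquad t_j=\gamma^jt,\qquad g_n(t)=\frac1n\sum_{l=1}^ne^{itZ_l}.
$$
If $g$ has no zero between $0$ and $t$, then
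\begin{equation}
F(t):=\prod_{j=0}^{m-1}g(t_j)^{(-1)^j}=\frac{f(t)}{f(t_m)},
\label{tel}
\end{equation}
and this tends to $f(t)$ as $N\to\infty$. Let $F_n(t)$ be the same product with $g_n$ in place of $g$, and let $\hat f_n(t)$ be its limit as $N\to\infty$ (zero if undefined).

\medskip\noindent
{\bf Theorem 1.} {\it
Suppose that $Z$ has an absolute moment of some positive order and that $g$ has no zero in $[0,t]$. Then
$$
\sqrt n\,(\hat f_n(t)-f(t))\stackrel{D}{\longrightarrow}
f(t)\sum_{j=0}^\infty\frac{(-1)^j}{g(t_j)}\,G(t_j),
$$
where $(\Re G(s),\Im G(s))$ is a centred Gaussian process with the same covariances as the process $(\cos sZ,\sin sZ)$.}

\medskip
Given positive sequences $\varepsilon_n\to0$ and $c_n\to\infty$, the density estimator is
$$
\hat p_{nN}(x)=\frac1{2\pi}\int_{-T}^{T}e^{-itx}F_n(t)\,dt,\qquad
T=\min\bigl\{c_n,\ \inf\{s>0:|g_n(s)|\le\varepsilon_n\}\bigr\}.
$$
Its risk is $\MISE(\hat p_{nN})=\E\int|\hat p_{nN}-p|^2dx$. The main result is the following.

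\medskip\noindent
{\bf Theorem 2.} {\it
Assume that
\begin{enumerate}
\item $\E|Z|^r<\infty$, where $0<r\le2$;
\item $p$ is square integrable;
\item $\varphi=|g|$ is non-increasing on $(0,\infty)$.
\end{enumerate}
Take $A\ge12/\sqrt r$ and $\varepsilon_n=A\sqrt{(\log n)/n}$, and let $\varphi(c_n)\ge2\varepsilon_n$. For every $\rho>1$ there is a constant $D$, depending on $\rho$ alone, such that for all $n\ge n_0$ and all $N\ge0$
\begin{equation}
\MISE(\hat p_{nN})\le D\left[\frac{\rho^Nc_n}{n\varphi^2(c_n)}+\gamma^{2rN}c_n^{r+1}\right]+\frac1{2\pi}\int_{|t|>c_n}|f(t)|^2\,dt.
\label{main}
\end{equation}
The threshold $n_0$ does not depend on $N$.}

\medskip
Theorem 2 of Belomestny (2003a) follows on taking $\rho=2$ and multiplying the second term in brackets by $(1-\gamma^{r/2})^{-2}>1$.

\medskip\noindent
{\bf Corollary.} {\it
Let $Z$ be stable, with $\varphi(t)=e^{-b|t|^a}$, $b>0$, $0<a\le2$. Take $A\ge17/\sqrt a$ and
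$$
N=\lceil\nu\log n\rceil,\quad c_n=(\zeta\log n)^{1/a},\qquad
\nu\ge\frac1{a\log(1/\gamma)},\quad 0<2b\zeta<1.
$$
Then
$$
\MISE(\hat p_{nN})=O\bigl((\log n)^{1/a}\,n^{-2b\zeta/(1+\gamma^a)}\bigr).
$$}
Thus every exponent below $1/(1+\gamma^a)$ is reached. The exponent in the original corollary is below $1/2$.

\medskip\noindent
{\bf Remark 1.}
Our definitions are those used in the original proof. There the integrated error is averaged, and the cut-off $1/h_n=T$ is handled as the first passage of $|g_n|$ to the level $\varepsilon_n$. It is printed as a last passage, which does not exist because $g_n$ is almost periodic.

\medskip\noindent
{\bf Remark 2.}
The original proof also uses that $n$ is large and $r\le2$, although its statement does not say so. Neither condition can be dropped.

Suppose the bound held for all $n$, with $D$ independent of $p$. Fix $N$ and $c_n=c$ and let $n\to\infty$. Fatou's lemma gives $\int_0^c|F-f|^2\le D'c^{r+1}$ with $D'$ independent of $p$. Replacing $X,c$ by $LX,c/L$ and letting $L\to\infty$ then forces $F=f$ on $[0,c]$, which is false.

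For $r>2$, take $X$ normal with mean and variance $1$, and $c_n=N=\lfloor(\log n)^{1/3}\rfloor$. The right side of (\ref{main}) is $o(\gamma^{4N})$. By (\ref{tel}), however, $\int_0^1|F-f|^2$ is of exact order $\gamma^{4N}=n^{-o(1)}$. The random error cannot offset this, since its mean square is $n^{-1+o(1)}$ by (\ref{var}) below, which holds for any $A>0$. Cutting off at $T<1$ only increases the error.

\section{Auxiliary results}

In this section the hypotheses of Theorem 2 are in force, and we write $\varepsilon=\varepsilon_n$, $c=c_n$. Constants $C$ depend only on $p,\gamma,r$. The words ``for large $n$'' refer to a threshold independent of $N$ and $t$.

By Hoeffding (1963), the average of $n$ independent variables with values in $[-1,1]$ differs from its mean by $y$ or more with probability at most $2e^{-ny^2/2}$. Applied to real and imaginary parts, this gives
\begin{equation}
\Pr(|g_n(s)-g(s)|\ge x)\le4e^{-nx^2/4},\qquad
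\E|g_n(s)-g(s)|^4\le128/n^2,
\label{hoef}
\end{equation}
where the second bound follows by integrating the first. Since $\varphi$ is monotone and $f\in L_2$,
\begin{equation}
s\varphi(s)\le\int_0^\infty|f(u)f(\gamma u)|\,du\le C,\qquad s>0.
\label{decay}
\end{equation}
In particular $c\le C/\varepsilon$, so both $c$ and $1/\varepsilon$ are at most $\sqrt n$ for large $n$.

The first lemma treats reciprocals in the manner of Neumann (1997).

\medskip\noindent
{\bf Lemma 1.} {\it
Let $u_j,v_j$, $0\le j<m$, be complex numbers with $|u_j|\ge\varepsilon$ and $|v_j|\ge d\ge\varepsilon$, and put $S=\sum_j|u_j-v_j|$. Then
$$
\Bigl|\prod_j(u_j/v_j)^{(-1)^j}-1\Bigr|\le\frac Sd\,e^{S/\varepsilon}.
$$}
{\bf Proof.}
Let $R_j$ be the $j$th factor and $\delta_j=|u_j-v_j|$. Then $|R_j|\le1+\delta_j/\varepsilon\le e^{\delta_j/\varepsilon}$. Also $|R_j-1|$ equals $\delta_j/|v_j|$ for even $j$ and $|R_j|\delta_j/|v_j|$ for odd $j$, so it is at most $(\delta_j/d)e^{\delta_j/\varepsilon}$. Insert these bounds in $\prod_jR_j-1=\sum_j(R_j-1)\prod_{k<j}R_k$.
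\hfill$\square$

\medskip
The next proof uses two classical devices. One is the summation over signs from the Bretagnolle--Huber--Carol inequality (see van der Vaart and Wellner (1996), Appendix A.6). The other is the near orthogonality of exponentials with lacunary frequencies.

\medskip\noindent
{\bf Lemma 2.} {\it
Fix $q>0$ and put $S=\sum_{j<m}|g_n(t_j)-g(t_j)|$, where $0<t\le c$. For large $n$,
$$
\E e^{qS/\varepsilon}\le5^m.
$$}
{\bf Proof.}
We have $S\le\max\Re\sum_ja_j(g_n(t_j)-g(t_j))$, the maximum being over the $4^m$ choices of $a_j\in\{\pm1\pm i\}$. Fix one choice and put
$$
U=\Re\sum_{j<m,\ t_j>1}a_je^{it_jZ},\qquad
V=\Re\sum_{j<m,\ t_j\le1}a_j(e^{it_jZ}-1).
$$
The expression under the maximum is an average of $n$ independent copies of $W-\E W$, where $W=U+V$. With $\lambda=q/(n\varepsilon)$, it therefore suffices to show that $(\E e^{\lambda(W-\E W)})^n\le(5/4)^m$.

Since $t\le\sqrt n$ and the $t_j$ decrease geometrically,
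$$
|U|\le C\log n,\qquad |V|\le\sqrt2\sum_{j\ge0}\min(2,\gamma^j|Z|)\le C\log(2+|Z|).
$$
For $j\ne k$ we have $|t_j-t_k|\ge(1-\gamma)t_k$, so (\ref{decay}) gives
$$
\E U^2\le2\sum_{\substack{j,k<m\\ t_j,t_k>1}}\varphi(|t_j-t_k|)\le2m\Bigl(1+\sum_{t_k>1}\frac C{t_k}\Bigr)\le Cm.
$$
As $\lambda\log n\to0$, for large $n$
$$
W^2e^{\lambda|W|}\le4U^2e^{2\lambda|U|}+4V^2e^{2\lambda|V|}\le8U^2+C(2+|Z|)^r,
$$
and the right side has mean at most $Cm$. The inequality $e^x\le1+x+x^2e^{|x|}$ now yields $\E e^{\lambda W}\le\exp(\lambda\E W+C\lambda^2m)$. This suffices, because $n\lambda^2=q^2/(A^2\log n)\to0$.
\hfill$\square$

\medskip
The last lemma is a one-sided form of the usual argument combining a Lipschitz bound with Hoeffding's inequality; compare Devroye (1994), Lemma 3 of Belomestny (2003a), and Duval and Kappus (2016).

\medskip\noindent
{\bf Lemma 3.} {\it For large $n$, $\Pr(T<c)\le1/n$.}

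\smallskip\noindent
{\bf Proof.}
Let $M=n^{3/r}$. Outside an event of probability at most $\E|Z|^r/n^2$, all $|Z_l|\le M$, and $g_n$ is then $M$-Lipschitz. If also $T<c$, then on its way from $1$ down to $\varepsilon$ the function $|g_n|$ is at most $3\varepsilon/2$ on a subinterval of $[0,c]$ of length $\varepsilon/(2M)$. There $|g_n-g|\ge\varepsilon/2$. By (\ref{hoef}), the set of $s\in[0,c]$ with $|g_n(s)-g(s)|\ge\varepsilon/2$ has expected measure at most $4cn^{-A^2/16}$. Markov's inequality gives
$$
\Pr(T<c)\le\frac{\E|Z|^r}{n^2}+\frac{8Mc}{\varepsilon}\,n^{-A^2/16}\le\frac{\E|Z|^r+8}{n^2},
$$
since $c/\varepsilon\le n$ and $A^2/16\ge9/r\ge3/r+3$.
\hfill$\square$

\section{Proofs of the main results}

Both theorems use the inequality
\begin{equation}
|e^{ix}-1|^2\le\min(4,x^2)\le4|x|^r,\qquad 0<r\le2.
\label{elem}
\end{equation}

\noindent
{\bf Proof of Theorem 1.}
Choose $r\in(0,2]$ with $\E|Z|^r<\infty$. Since $|g|$ is bounded away from zero on $[0,t]$, (\ref{elem}) shows that the centred variables $\xi_j=e^{it_jZ}/g(t_j)-1$ have $L_2$ norms $O(\gamma^{jr/2})$. Hence $\xi=\sum_j(-1)^j\xi_j$ and $\sum_j(-1)^jG(t_j)/g(t_j)$ converge in $L_2$ and, as vectors in $\mathbb R^2$, have the same covariance matrix.

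The variable $\eta_j=g_n(t_j)/g(t_j)-1$ is the sample mean of $\xi_j$, so $\sigma=\sum_{j\ge0}|\eta_j|$ satisfies $\E\sigma=O(n^{-1/2})$. On the event $\sigma\le1/2$, whose probability tends to one,
$$
\frac{\hat f_n(t)}{f(t)}=\prod_{j\ge0}(1+\eta_j)^{(-1)^j}=1+\sum_{j\ge0}(-1)^j\eta_j+O(\sigma^2).
$$
The sum on the right is the sample mean of $\xi$, and $\sqrt n\,\sigma^2\to0$ in probability. The central limit theorem in $\mathbb R^2$ completes the proof.
\hfill$\square$

\medskip\noindent
{\bf Proof of Theorem 2.}
Since $\varphi$ is monotone and $c_n\to\infty$, $\varphi$ is positive everywhere. Pairing consecutive factors in (\ref{tel}) shows that $|F|\le1$. By Plancherel's formula and conjugate symmetry,
\begin{multline}
\MISE(\hat p_{nN})\le\frac2\pi\int_0^c\E|F_n\one_{t\le T}-F|^2\,dt\\
+\frac2\pi\int_0^c|F-f|^2\,dt+\frac1{2\pi}\int_{|t|>c}|f|^2\,dt.
\label{split}
\end{multline}

For the first integral, choose $q\ge4$ with $5^{4/q}<\rho$ and take $S$ as in Lemma 2. Minkowski's inequality and (\ref{hoef}) give $\E S^4\le128m^4/n^2$. By H\"older's inequality and Lemma 2,
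$$
\E\bigl[S^2e^{2S/\varepsilon}\bigr]\le(\E S^4)^{1/2}(\E e^{qS/\varepsilon})^{2/q}\le\frac{12m^2\,5^{2m/q}}n\le\frac{D_1\rho^N}n,
$$
where $D_1$ depends only on $\rho$. When $0<t\le T$, Lemma 1 applies with $u_j=g_n(t_j)$, $v_j=g(t_j)$ and $d=\varphi(t)$. Therefore
\begin{equation}
\E\bigl[|F_n(t)-F(t)|^2\one_{t\le T}\bigr]\le\frac{D_1\rho^N}n\,\frac{|F(t)|^2}{\varphi^2(t)}.
\label{var}
\end{equation}
The event $t>T$ contributes at most $|F(t)|^2/n$, by Lemma 3. So the first integral is at most
\begin{equation}
\frac{(D_1+1)\rho^N}n\int_0^c\frac{|F(t)|^2}{\varphi^2(t)}\,dt\le\frac{(D_1+1)\rho^Nc}{n\varphi^2(c)}.
\label{first}
\end{equation}

For the second integral, note that $\E|X|^r<\infty$, because $\E|X+\gamma y|^r<\infty$ for some $y$ by Fubini's theorem. If $t_m\ge1$, then $|F(t)-f(t)|^2\le4\le4t_m^r$. If $t_m<1$, then $|f(t_m)|\ge\varphi(1)$, and (\ref{tel}) and (\ref{elem}) give
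$$
|F(t)-f(t)|^2=\frac{|f(t)|^2}{|f(t_m)|^2}\,|1-f(t_m)|^2\le C|f(t)|^2t_m^r.
$$
As $f\in L_2$ and $c\to\infty$, the second integral is at most
$$
(\gamma^mc)^r(4c+C)\le5\gamma^{2rN}c^{r+1}
$$
for large $n$. Substituting the two bounds in (\ref{split}) proves (\ref{main}).
\hfill$\square$

\medskip\noindent
{\bf Proof of the Corollary.}
Letting $N\to\infty$ in (\ref{tel}) gives $|f(t)|=e^{-\kappa|t|^a}$ with $\kappa=b/(1+\gamma^a)$. Since $\varphi(c)=n^{-b\zeta}$, the hypotheses of Theorem 2 hold for large $n$ with $r=a/2$. Choose $\rho>1$ with $\nu\log\rho\le1-2b\zeta$. We show that each term in (\ref{split}) is $O(cn^{-2\kappa\zeta})$.

Because $\gamma^mc\to0$, uniformly on $[0,c]$
$$
|F(t)|^2/\varphi^2(t)=|f(\gamma t)f(t_m)|^{-2}=O(n^{2\kappa\gamma^a\zeta}).
$$
Hence the left side of (\ref{first}) is $O(cn^{2\kappa\gamma^a\zeta-2b\zeta})=O(cn^{-2\kappa\zeta})$. The second term is $O(c^{r+1}/n)$, since $\gamma^{2rN}\le1/n$, and this is smaller because $2\kappa\zeta<1$. Finally, for $c\ge1$,
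$$
\int_c^\infty e^{-2\kappa t^a}dt\le c\,e^{-2\kappa c^a}\int_1^\infty e^{-2\kappa(u^a-1)}du=O(cn^{-2\kappa\zeta}).\eqno\square
$$

\end{document}
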